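# THE COST OF REFRESHING THE INPUT MODEL IN SIMULATION OPTIMIZATION WITH STREAMING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far stochastic approximation with streaming input data can be improved when each of $K$ epochs allows $M$ gradient simulations, all run at the current parameter estimate. The objective is smooth and $\mu$-strongly convex with condition number $\kappa$, its values are Lipschitz in the parameter, and the decision dimension is unrestricted. For a normal mean estimated from regularly growing batches, the minimax sub-optimality is $\delta+\nu^2/(\mu MK)+\kappa\delta/(M^2K^{3/2})$ up to logarithmic factors. Here $\delta$ is the input error and $\nu^2$ is the gradient variance. This holds when the initial gap may be at least this large and $MK$ exceeds $\sqrt\kappa$ by a logarithmic factor. The third term is caused by refreshing the estimate, and it disappears if the simulator may keep an older one. With one exact gradient per epoch, refreshing raises the effort needed to reach accuracy of order $\delta$ from at most $\kappa^{1/2}$ to $\kappa^{2/3}$, up to logarithms.

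## 1 INTRODUCTION

In simulation optimization (SO), the input model is usually fitted to data, so the simulator describes a slightly wrong system. When data keep arriving, the natural practice is to refit after every batch and to continue optimizing under the newest fit.

Song and Shanbhag (2019) formalize this practice. At epoch $k$ they take several stochastic approximation (SA) steps under the estimate $\theta_k$ computed from $N_k$ observations. For smooth, strongly convex objectives they obtain sub-optimality $O(N_k^{-1/2})$ from about $\sqrt{N_k}$ steps in total. Their framework extends schemes that take one gradient step per parameter update (Ahmadi and Shanbhag 2014; Jiang and Shanbhag 2016). He et al. (2024) develop restarted and warm-started versions under further regularity conditions. These works analyze particular recursions. We ask what any procedure can achieve if it simulates under the current estimate with a limited budget per epoch.

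The closest results concern inexact and time-varying optimization. Devolder et al. (2014) show that accelerated methods must accumulate the errors of a worst-case inexact oracle, and Dvurechensky and Gasnikov (2016) study methods that trade speed against this accumulation. Besbes et al. (2015) and Madden et al. (2021) prove lower bounds against adversarial sequences of objectives. Sahu et al. (2026) show that momentum SA can be suboptimal under drift. Those lower bounds do not settle our question, because here no adversary chooses the sequence. One function $f(x,\theta)$ is fixed before the data are drawn, and $\theta_k$ is a running sample mean that often returns to values it has nearly taken before.

We show that this mild variation is enough to obstruct acceleration. We use the stated assumptions of Song and Shanbhag (2019), which bound $|\partial_\theta f|$ by a constant $C_\theta$ and place no bound on mixed derivatives. The decision dimension is arbitrary, the data are normal with variance $\sigma^2$, and the batch sizes grow regularly. The best worst-case sub-optimality after $K$ epochs of $M$ gradient calls is then, up to logarithmic factors, the sum of

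$$
\delta=\frac{C_\theta\sigma}{\sqrt{N_K}},\qquad
\varepsilon_{\rm sim}=\frac{\nu^2}{\mu MK},\qquad
\varepsilon_{\rm drift}=\frac{\kappa\,\delta}{M^2K^{3/2}}. \tag{1}
$$

The lower bound requires that the permitted initial gap be at least this sum. The upper bound requires that $MK$ exceed $\sqrt\kappa$ by a logarithmic factor.

The first two terms follow from standard arguments. They show that neither the rate $N_K^{-1/2}$ nor, for $\nu>0$, the effort $\sqrt{N_K}$ can be improved over this class. Our contribution is the third term. Its lower bound covers randomized procedures with unlimited memory and exact gradients, although the parameter is only one-dimensional. A procedure that keeps simulating under an older estimate avoids the term entirely.

Section 2 describes the problem. Section 3 gives an algorithm and proves the upper and lower bounds. Section 4 derives the consequences for simulation effort, and Section 5 concludes.

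## 2 PROBLEM STATEMENT

Independent $\mathcal N(\theta^*,\sigma^2)$ observations arrive in batches of deterministic sizes $n_1,n_2,\ldots$, and $N_k=n_1+\dots+n_k$. Let $\bar Z_k$ be the mean of the first $N_k$ observations. The maximum likelihood estimate $\theta_k$ is the projection of $\bar Z_k$ onto a compact interval $\Theta$ containing $\theta^*$. We wish to solve

$$
\min_{x\in X} f(x,\theta^*),
$$

where $X\subset\mathbb R^n$ is compact and convex and contains the starting point $0$. We write $x^*$ for a minimizer and $\operatorname{gap}(x)=f(x,\theta^*)-f(x^*,\theta^*)$.

A *call* to the simulator at $(x,\theta)\in X\times\Theta$ returns an estimate of $\nabla_xf(x,\theta)$. A procedure sees the data as they arrive, makes at most $M$ calls in each epoch $k=1,\dots,K$, and returns $\hat x\in X$. It knows $X$, $\Theta$, the batch sizes and all problem constants, and it may be adaptive and randomized. We compare two classes.

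(I) *Current-estimate procedures.* Every call in epoch $k$ uses $\theta=\theta_k$. This class contains the scheme of Song and Shanbhag (2019) with at most $M$ steps per epoch. It also contains every variant with other step sizes, momentum, averaging or restarts.

(II) *Unrestricted procedures.* Each call may use any $\theta\in\Theta$.

## 3 ALGORITHM STATEMENT AND ANALYSIS

Sections 3.1 and 3.2 give an algorithm and its error bound. Section 3.3 establishes a property of the path of the estimates, which Section 3.4 turns into a lower bound.

### 3.1 Algorithm Statement

We use a constant-parameter form of accelerated SA (Ghadimi and Lan 2012). Let $\mu$ and $L$ be the constants of Assumption 1 below. Choose $0<\eta\le(2\mu L)^{-1/2}$, and set $\beta=\min\{1,1/(2L\eta)\}$ and $q=1+\mu\eta$. Starting from $x_0=z_0=0$, compute for $t=1,\dots,T$

$$
\begin{aligned}
y_t&=(1-\beta)x_{t-1}+\beta z_{t-1},\\
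z_t&=\operatorname*{argmin}_{z\in X}\Big\{\langle g_t,z\rangle+\tfrac\mu2\|z-y_t\|^2+\tfrac1{2\eta}\|z-z_{t-1}\|^2\Big\},\\
x_t&=(1-\beta)x_{t-1}+\beta z_t .
\end{aligned}\tag{2}
$$

Here $g_t$ is the result of a call at $(y_t,\vartheta_t)$, and $\vartheta_t$ is an estimate computed from the data. The output $\hat x$ is the average of $x_1,\dots,x_T$ with weights proportional to

$$
v_t=q^{t-1}\frac{1-q(1-\beta)}{\beta}\quad(t<T),\qquad v_T=\frac{q^{T-1}}{\beta}.
$$

The weights are nonnegative because $\mu\eta\le\beta$.

### 3.2 Analysis

We make the following assumptions.

**Assumption 1** The function $f$ is continuously differentiable and $|\partial_\theta f|\le C_\theta$. For each $\theta\in\Theta$, $f(\cdot,\theta)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Moreover, $\operatorname{gap}(0)\le\Delta$.

**Assumption 2** Given the data and all earlier calls, the error $\zeta$ of a call satisfies $\mathbb E[\zeta]=0$ and $\mathbb E\|\zeta\|^2\le\nu^2$.

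**Assumption 3** The batch sizes are positive and nondecreasing, and $n_{2k}\le An_k$ for all $k$.

Assumption 3 covers constant batches and the choice $n_k=k$. Let $\mathcal R_{\rm cur}$ and $\mathcal R_{\rm any}$ be the minimax values of $\mathbb E[\operatorname{gap}(\hat x)]$ for classes (I) and (II). The worst case is taken over all $n$, $X$, $\Theta$, $\theta^*$, $f$ and simulators satisfying Assumptions 1 and 2. Throughout,

$$
\kappa=L/\mu\ge2,\qquad K\ge2,\qquad \tau=\sigma/\sqrt{N_K},\qquad \Lambda=\log(eK),\qquad \ell=\log(1+2\Delta/\delta).
$$

The symbols $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line.

Assumption 3 gives $N_{2k}\le2AN_k$ and $N_k\le kn_k\le N_{2k}$. Since $\operatorname{Cov}(\bar Z_j,\bar Z_k)=\sigma^2/N_{\max\{j,k\}}$, the increments of $(\bar Z_k)$ are independent centered normal variables. Their variances satisfy

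$$
\frac{\sigma^2}{(k+1)N_k}\le\operatorname{Var}(\bar Z_{k+1}-\bar Z_k)=\frac{\sigma^2n_{k+1}}{N_kN_{k+1}}\le\frac{2A\sigma^2}{(k+1)N_k}. \tag{3}
$$

The first lemma shows that changes of the parameter act on (2) like additional simulation variance. Its proof does not use normality.

**Lemma 1** Suppose Assumptions 1 and 2 hold. Let the $T$ steps form consecutive groups of $M$ steps, with $\vartheta_t$ constant on each group. Suppose $C_\theta\mathbb E|\vartheta_t-\theta^*|\le\delta_1$ for $t\ge1$ and $C_\theta\mathbb E|\vartheta_t-\vartheta_{t-1}|\le\delta_2$ for $t\ge 2$. Then

$$
\mathbb E[\operatorname{gap}(\hat x)]\le4\delta_1+\eta\Big(\nu^2+\frac{4L\delta_2}{M}\Big)+\frac{2\Delta}{q^T-1}.
$$

*Proof.* Put $\vartheta_0=\vartheta_1$, $f_t=f(\cdot,\vartheta_t)$ and $\zeta_t=g_t-\nabla f_t(y_t)$. Let $\hat f_t$ be the linearization of $f_t$ at $y_t$. We have $x_t-y_t=\beta(z_t-z_{t-1})$ and $L\beta\le1/(2\eta)$, so smoothness and convexity give

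$$
f_t(x_t)\le(1-\beta)f_t(x_{t-1})+\beta\Big[\hat f_t(z_t)+\tfrac1{4\eta}\|z_t-z_{t-1}\|^2\Big].
$$

The function minimized in (2) is $(q/\eta)$-strongly convex. Compare its values at $z_t$ and $x^*$, and use $\hat f_t(x^*)+\frac\mu2\|x^*-y_t\|^2\le f_t(x^*)$. This yields

$$
\hat f_t(z_t)\le f_t(x^*)+\frac{\|z_{t-1}-x^*\|^2-q\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2}{2\eta}-\langle\zeta_t,z_t-x^*\rangle .
$$

Now $\mathbb E\langle\zeta_t,z_{t-1}-x^*\rangle=0$ and $-\langle\zeta_t,z_t-z_{t-1}\rangle\le\eta\|\zeta_t\|^2+\|z_t-z_{t-1}\|^2/(4\eta)$. Define

$$
e_t=\mathbb E[f_t(x_t)-f_t(x^*)],\qquad r_t=\mathbb E\|z_t-x^*\|^2,\qquad b_t=C_\theta\mathbb E|\vartheta_t-\vartheta_{t-1}|.
$$

Combining the inequalities above, we obtain

$$
\frac{e_t}{\beta}\le\frac{1-\beta}{\beta}(e_{t-1}+2b_t)+\frac{r_{t-1}-qr_t}{2\eta}+\eta\nu^2 .
$$

Multiply by $q^{t-1}$ and sum over $t$. Let $Q=\sum_{t=1}^Tq^{t-1}=(q^T-1)/(\mu\eta)$. The term $b_t$ vanishes except at the first step of a group, so $\sum_tq^{t-1}b_t\le\delta_2Q/M$. Also $(1-\beta)/\beta\le2L\eta$. Therefore

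$$
\sum_{t=1}^Tv_te_t\le\frac{1-\beta}{\beta}e_0+\frac{r_0}{2\eta}+Q\eta\Big(\nu^2+\frac{4L\delta_2}{M}\Big).
$$

We have $\sum_tv_t=Q+(1-\beta)/\beta$, $e_0\le\Delta+2\delta_1$, $r_0\le2\Delta/\mu$ and $1/\beta\le1/(\mu\eta)$. After division by $\sum_tv_t$, the first two terms on the right thus total at most $2\delta_1+2\Delta/(q^T-1)$. The claim follows from $\mathbb E[\operatorname{gap}(x_t)]\le e_t+2\delta_1$ and convexity. ∎

### 3.3 The Path of the Estimates

A procedure might try to avoid drift by linking only those epochs whose estimates nearly agree. We show that such a collection contains only about $\sqrt K$ epochs, even if it is chosen in hindsight. For a sequence $(S_k)$ and a set $I=\{k_1<\dots<k_r\}$, write

$$
\operatorname{TV}(S;I)=\sum_{j<r}|S_{k_{j+1}}-S_{k_j}|.
$$

Angel et al. (2017) use this variation to bound monotone subsequences of an $m$-step random walk by $m^{1/2+o(1)}$. Balka and Peres (2014) prove a Brownian counterpart. We need a version with unequal variances and logarithmic losses. We view the count as a local time on a curve, as in Bass and Burdzy (2001), and apply Tanaka's formula and chaining.

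**Lemma 2** Let $m\le K$, $S_1=0$ and $S_{k+1}=S_k+\xi_k$ for $k\le m$. Suppose the $\xi_k$ are independent centered normal variables with standard deviations in $[1,B]$, where $B=3A$. Fix $V\ge\sqrt m$. With probability at least $1-1/(8K)$, every $I\subset\{1,\dots,m\}$ with $\operatorname{TV}(S;I)\le V$ satisfies $|I|\le CV\Lambda^3$.

*Proof.* We may assume $V\le m$. Let $D$ be the maximum of $\#\{k\le m:|S_k-\psi_k|\le1\}$ over all real sequences $\psi$ of total variation at most $V$. It suffices to bound $D$. By translation, every such $\psi$ satisfies

$$
\#\{k\le m:|S_k-\psi_k|\le r\}\le rD\qquad(r=1,2,\dots). \tag{4}
$$

With probability at least $1-1/(16K)$ we have $\max_{k\le m+1}|S_k|\le\rho:=C\sqrt{m\Lambda}$. On this event, clipping shows that some maximizing $\psi$ takes values in $[-\rho,\rho]$.

*Approximation.* Let $J=\lceil\log_2V\rceil$. For $0\le j\le J$, define $\phi^j$ as follows. It starts at the integer nearest to $\psi_1$. It stays constant until it differs from $\psi_k$ by more than $2^j$, and it is then reset to the integer nearest to $\psi_k$. Thus $|\phi^j_k-\psi_k|\le2^j$ for all $k$.

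Between resets, $\psi$ moves by more than $2^{j-1}$. Hence $\phi^j$ changes at most $2V/2^j$ times, and $\phi^0$ has variation at most $3V$. Let $\Phi_j$ be the deterministic set of integer sequences in $[-\rho-1,\rho+1]$ with at most $2V/2^j$ changes. Counting the times and values of the changes gives $\log|\Phi_j|\le CV\Lambda/2^j$.

*Martingale bounds.* For a deterministic $\phi$, let $\chi_k(\phi)\in\{-1,1\}$ be the sign of $S_k-\phi_k$, with sign $1$ at zero. Put $Y(\phi)=\sum_{k\le m}\chi_k(\phi)\xi_k$ and

$$
\alpha_k(\phi)=|S_{k+1}-\phi_k|-|S_k-\phi_k|-\chi_k(\phi)\xi_k=2\big(-\chi_k(\phi)\xi_k-|S_k-\phi_k|\big)^+ .
$$

If $|S_k-\phi_k|\le2$, then $\alpha_k(\phi)\ge2$ with conditional probability at least $\mathbb P(\mathcal N(0,1)\ge3)$. Hence there is an absolute $\gamma>0$ for which $\exp(\gamma\mathbf 1\{|S_k-\phi_k|\le2\}-\alpha_k(\phi))$ has conditional mean at most one. The same is true of $\exp(a\xi_k-a^2B^2/2)$ for any predictable $a$.

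Set $\omega_j=CV\Lambda/2^j$ with $C$ large, and set $\lambda_j=\gamma/(8B^2J2^j)$ for $j<J$. Apply Markov's inequality to the products of these factors over $k$, and take a union bound. With probability at least $1-1/(16K)$, all of the following hold:

$$
\begin{aligned}
\gamma\,\#\{k:|S_k-\phi_k|\le2\}&\le\textstyle\sum_k\alpha_k(\phi)+\omega_0, &&\phi\in\Phi_0,\\
Y(\phi')-Y(\phi)&\le2B^2\lambda_j\,\#\{k:\chi_k(\phi)\ne\chi_k(\phi')\}+\omega_j/\lambda_j, &&(\phi,\phi')\in\Phi_j\times\Phi_{j+1},\ j<J,\\
-Y(\phi)&\le B\sqrt{2m\omega_J}, &&\phi\in\Phi_J .
\end{aligned}
$$

*Chaining.* The signs for $\phi^j$ and $\phi^{j+1}$ can differ only if $|S_k-\psi_k|\le2^{j+1}$. By (4), this happens at most $2^{j+1}D$ times. Summing the second inequality over $j$ and adding the third gives

$$
-Y(\phi^0)\le\gamma D/2+CV\Lambda^3.
$$

Telescoping the definition of $\alpha_k$ gives $\sum_k\alpha_k(\phi^0)\le\rho+6V-Y(\phi^0)$. Finally, $D\le\#\{k:|S_k-\phi^0_k|\le2\}$. The first inequality therefore yields $\gamma D\le\gamma D/2+CV\Lambda^3$. ∎

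Early estimates range much more widely than late ones. We compress this range with the $(1/\tau)$-Lipschitz map $s(\theta)=\operatorname{arsinh}(\theta/\tau)$.

**Lemma 3** Suppose Assumption 3 holds and $\theta^*=0$, and let $s_k=s(\bar Z_k)$. There are deterministic integers $1\le P\le C\Lambda$ and $\sqrt K\le H\le C\sqrt K\Lambda^{7/2}$ such that, with probability at least $3/4$,

$$
|\bar Z_k|\le3\sigma\sqrt\Lambda,\qquad |s_k|\le P,\qquad \frac{5|I|}{H}-\operatorname{TV}(s;I)\le1 \tag{5}
$$

for all $k\le K$ and all $I\subset\{1,\dots,K\}$.

*Proof.* With probability at least $7/8$ we have $|\bar Z_k|\le3\sigma\sqrt{\Lambda/N_k}$ for all $k\le K$. Since $\log(N_K/N_1)\le C\Lambda$, this gives the first two bounds.

Consider a block $m\le k<2m$, where $m\le K$ is a power of two. Measure $\bar Z$ in units of $\sigma/\sqrt{4AmN_m}$. By (3), its increments on the block have standard deviations in $[1,3A]$. For $|\theta|\le3\sigma\sqrt{\Lambda/N_m}$,

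$$
1/s'(\theta)=\sqrt{\tau^2+\theta^2}\le4\sigma\sqrt{\Lambda/N_m}.
$$

Suppose $\operatorname{TV}(s;I)\le1$. Then the variation of $\bar Z$ along the part of $I$ in this block is at most $8\sqrt{Am\Lambda}$ units. Lemma 2 bounds the size of that part by $C\sqrt m\Lambda^{7/2}$.

These bounds hold for all blocks outside a further event of probability at most $1/8$. Summing over the blocks, we may choose $H$ so that $\operatorname{TV}(s;I)\le1$ implies $|I|\le H/5$. A general $I$ splits greedily into at most $1+\operatorname{TV}(s;I)$ consecutive pieces of variation at most one. This proves the third bound. ∎

### 3.4 Lower Bound and Main Result

We use a smoothed maximum of affine functions with random orthogonal slopes, a standard device (Nemirovski and Yudin 1983; Guzmán and Nemirovski 2015; Woodworth and Srebro 2016). The usual construction arranges the functions in one chain. Ours has a column of functions for each point of a grid of parameter values. A call extends the explored depth slightly at the current parameter, and that progress is worth less at more distant parameters. Lemma 3 will imply that the bottom is never reached.

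With $P$ and $H$ from Lemma 3, define

$$
h=\frac1{HM},\qquad d=(2PH+1)(HM+1),\qquad \Gamma=\frac{(\kappa-1)\delta h}{2d}.
$$

Since $2H^2M\le d\le6PH^2M$,

$$
c\,\varepsilon_{\rm drift}\Lambda^{-12}\le\Gamma\le\varepsilon_{\rm drift}/4. \tag{6}
$$

**Lemma 4** Suppose Assumption 3 holds and $\Gamma\ge2(P+3)\delta$. For every current-estimate procedure there is an instance on which $\mathbb E[\operatorname{gap}(\hat x)]\ge\Gamma/4$. The instance satisfies Assumption 1 with $\Delta=2\Gamma$, its gradients are exact, and $X$ is the ball of radius $R=\sqrt{2\Gamma/\mu}$ about $0$. The bound remains valid if calls also return $f$ and $\partial_\theta f$.

*Proof.* *Construction.* Let $\theta^*=0$ and $\Theta=[-3\sigma\sqrt\Lambda,3\sigma\sqrt\Lambda]$. An index is a pair $i=(b,l)$, with column $b\in H^{-1}\mathbb Z\cap[-P,P]$ and level $l\in\{0,h,2h,\dots,1\}$. There are $d$ indices. Define the *depth* of $i$ at $s\in\mathbb R$ by

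$$
a_i(s)=l+\sqrt{(s-b)^2+H^{-2}} .
$$

If $|s-b|\le1/(2H)$, then $a_i(s)\le l+3/(2H)$. In that case

$$
a_i(\tilde s)\ge a_i(s)+|\tilde s-s|-2/H\qquad\text{for all }\tilde s\in\mathbb R. \tag{7}
$$

For $z\in\mathbb R^d$, let $\Psi(z)=\max_p\{\langle p,z\rangle-\frac h2\|p\|^2\}$, where $p$ ranges over probability vectors. The function $\Psi$ is convex, and $\max_iz_i-h/2\le\Psi(z)\le\max_iz_i$. Its gradient is the maximizing $p$, which is the projection of $z/h$ onto the simplex and is therefore $(1/h)$-Lipschitz. This maximizer has the form $p_i=(z_i-\lambda)^+/h$ for a scalar $\lambda$. Since $p_i\le1$,

$$
z_i\le\max_jz_j-h\quad\Longrightarrow\quad p_i=0. \tag{8}
$$

Let $(u_i)$ be a uniformly random orthonormal family in $\mathbb R^n$, independent of the data and of the procedure. The dimension $n$ is chosen below. With $G=\sqrt{(L-\mu)h/\delta}$, set

$$
f(x,\theta)=\frac\mu2\|x\|^2+\delta\,\Psi(z),\qquad z_i=G\langle u_i,x\rangle-a_i(s(\theta)).
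$$

In $x$, this function is $\mu$-strongly convex and has smoothness constant $\mu+\delta G^2/h=L$. It is continuously differentiable, and $|\partial_\theta f|\le\delta/\tau=C_\theta$.

Note that $R=\delta G/(\mu\sqrt d)$. Evaluating at $-R\sum_iu_i/\sqrt d$ gives

$$
\min_Xf(\cdot,0)\le-\Gamma. \tag{9}
$$

Bounding $\max_iz_i$ below by the average of the $z_i$ gives

$$
f(x,0)\ge\tfrac\mu2\|x\|^2-\delta G\|x\|/\sqrt d-(P+3)\delta\ge-\Gamma-(P+3)\delta.
$$

Since $f(0,0)\le0$, we have $\operatorname{gap}(0)\le2\Gamma$.

*Exposed indices.* Fix the random seed of the procedure, and fix data satisfying (5). Then $\theta_k=\bar Z_k$ for all $k\le K$. For $0\le j\le M$, define recursively

$$
w_{k,j}=\frac2H+3jh+\max\Big\{0,\ \max_{k'<k}\big(w_{k',M}-|s_k-s_{k'}|\big)\Big\},
$$

where the inner maximum is omitted for $k=1$. Unrolling the recursion shows that $w_{k,M}$ is the maximum of $5|I|/H-\operatorname{TV}(s;I)$ over sets $I$ with largest element $k$. By (5), $2/H\le w_{k,j}\le1$. Define

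$$
E_{k,j}=\{i:a_i(s_k)\le w_{k,j}\}\ \cup\ \bigcup_{k'<k}\{i:a_i(s_{k'})\le w_{k',M}\}.
$$

These sets increase in the lexicographic order of $(k,j)$, and they do not depend on $(u_i)$. They have two further properties.

(a) The index $i^\circ=(0,1)$ belongs to none of them, because its depth always exceeds one.

(b) For each $(k,j)$, some $i\notin E_{k,j}$ has $a_i(s_k)\le w_{k,j}+h$.

To prove (b), take the column nearest to $s_k$. Its depths at $s_k$ increase in steps of $h$ from below $2/H$ to above $1$. One of its indices therefore satisfies $w_{k,j}<a_i(s_k)\le w_{k,j}+h$. For $k'<k$, inequality (7) gives

$$
a_i(s_{k'})>w_{k,j}+|s_k-s_{k'}|-2/H\ge w_{k',M}.
$$

Hence $i\notin E_{k,j}$.

*What the procedure learns.* We may assume that it makes exactly $M$ calls per epoch. Consider a surrogate run in which call $j$ of epoch $k$ is answered with $p$ restricted to be supported on $E_{k,j}$. This set is nonempty by (b) applied to $(k,j-1)$.

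In the surrogate run, the query $x_{k,j}$ is a function of $(u_i)_{i\in E_{k,j-1}}$. Given these vectors, every other $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Thus $\mathbb E\langle u_i,x_{k,j}\rangle^2\le R^2/(n-d)$ for $i\notin E_{k,j-1}$. By (a), the same bound holds for $\langle u_{i^\circ},\hat x\rangle$.

Take $n\ge d+12d(MK+1)G^2R^2/h^2$. By Markov's inequality and a union bound, with probability at least $2/3$,

$$
G|\langle u_i,x_{k,j}\rangle|\le h/2\ \ \text{for all }k,j\text{ and }i\notin E_{k,j-1},\qquad G|\langle u_{i^\circ},\hat x\rangle|\le h/2. \tag{10}
$$

Suppose (10) holds, and consider the vector $z$ at $(x_{k,j},\theta_k)$. Property (b), applied to $(k,j-1)$, gives $\max_iz_i\ge-w_{k,j-1}-3h/2$. Every $i\notin E_{k,j}$ satisfies

$$
z_i<h/2-w_{k,j}=-w_{k,j-1}-5h/2.
$$

By (8), the unrestricted maximizer $p$ is supported on $E_{k,j}$. The true and surrogate values and first derivatives therefore agree at this call. By induction over the calls, the two runs coincide.

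*The output.* On the event (10),

$$
f(\hat x,0)\ge\delta\big(G\langle u_{i^\circ},\hat x\rangle-a_{i^\circ}(0)-h/2\big)\ge-3\delta.
$$

Together with (9), this gives $\operatorname{gap}(\hat x)\ge\Gamma-3\delta\ge\Gamma/2$. The events (5) and (10) hold jointly with probability at least $1/2$. The expected gap, averaged over $(u_i)$, is thus at least $\Gamma/4$. Some fixed family $(u_i)$, which does not depend on the data, does at least as badly. ∎

We can now prove the main result.

**Theorem 1** Consider the class defined by Assumptions 1–3, with $\delta$, $\varepsilon_{\rm sim}$ and $\varepsilon_{\rm drift}$ as in (1).

(i) If $\Delta\ge\delta+\varepsilon_{\rm sim}+\varepsilon_{\rm drift}$, then

$$
\mathcal R_{\rm any}\ge c(\delta+\varepsilon_{\rm sim}),\qquad \mathcal R_{\rm cur}\ge c\big(\delta+\varepsilon_{\rm sim}+\Lambda^{-13}\varepsilon_{\rm drift}\big).
$$

(ii) If $MK\ge6\ell\sqrt\kappa$, then

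$$
\mathcal R_{\rm any}\le C(\delta+\ell\,\varepsilon_{\rm sim}),\qquad \mathcal R_{\rm cur}\le C(\delta+\ell\,\varepsilon_{\rm sim}+\ell\,\varepsilon_{\rm drift}).
$$

*Proof.* (i) We use the standard two-point bound (Tsybakov 2009, Chapter 2). Two laws with Kullback–Leibler divergence at most $2$ have overlap at least $e^{-2}/2$. Suppose the observations under two instances have such laws, and the two gaps sum to at least $r$ at every $x$. Then one of the expected gaps is at least $e^{-2}r/4$.

For the input error, take $w=\sqrt{2\delta/\mu}$, $X=[-w,w]$, $\Theta=[-\tau,\tau]$, $\theta^*=\pm\tau$, exact gradients, and

$$
f(x,\theta)=\tfrac34\mu x^2-C_\theta\,\theta\sin(x/w).
$$

Here $\partial_x^2f\in[\mu,2\mu]$ and $\operatorname{gap}(0)\le\delta$. We have $f(x,\tau)+f(x,-\tau)\ge0$ and $f(\pm w/4,\pm\tau)\le-\delta/7$, so the gaps sum to at least $2\delta/7$. The instances differ only in the law of the data, and the divergence is $2$. Hence $\mathcal R_{\rm any}\ge c\delta$.

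For the simulation error, suppose $\nu>0$. Take $w=\nu/(\mu\sqrt{MK})$, $X=[-w,w]$, $f=\frac\mu2(x\mp w)^2$, and independent $\mathcal N(0,\nu^2)$ gradient errors. Then $\operatorname{gap}(0)=\varepsilon_{\rm sim}/2$, and the gaps sum to at least $\varepsilon_{\rm sim}$. The divergence is at most $MK(2\mu w)^2/(2\nu^2)=2$. This proves the bound on $\mathcal R_{\rm any}$, which also applies to $\mathcal R_{\rm cur}$.

For the drift term, first suppose $\Gamma\ge2(P+3)\delta$. By (6) we have $2\Gamma\le\Delta$, so Lemma 4 gives $\mathcal R_{\rm cur}\ge c\Lambda^{-12}\varepsilon_{\rm drift}$. Otherwise (6) gives $\varepsilon_{\rm drift}\le C\Lambda^{13}\delta$, and the bound $\mathcal R_{\rm cur}\ge c\delta$ suffices.

(ii) Run (2) during epochs $k_0,\dots,K$, where $k_0=\lfloor K/2\rfloor+1$, so that $T\ge MK/2$. Take $\eta=2\ell/(\mu T)$. The budget condition ensures $\eta\le(2\mu L)^{-1/2}$. Since $\mu\eta\le1$, we have $q^T\ge e^{\mu\eta T/2}=e^\ell$. The last term of Lemma 1 is therefore at most $\delta$.

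If $\vartheta_t$ is the current estimate, then $N_{k_0}\ge N_K/(2A)$, (3) and nonexpansiveness of the projection allow $\delta_1=\sqrt{2A}\,\delta$ and $\delta_2=3A\delta/\sqrt K$. If $\vartheta_t=\theta_{k_0}$ throughout, we may take the same $\delta_1$ and $\delta_2=0$. Lemma 1 gives both bounds. ∎

**Remark 1** The drift term dominates in (1) when $M^2K^{3/2}<\kappa$ and $\nu^2<L\delta/(M\sqrt K)$. It thus concerns ill-conditioned problems with accurate gradients. It also depends on the cap of $M$ calls per epoch. A procedure that could save all its calls for the last epoch would face no drift.

**Remark 2** The proofs of Song and Shanbhag (2019) also use a Lipschitz constant $L_\theta$ of $\nabla_xf$ in $\theta$, which their stated assumptions do not bound. Each of our hard instances has a finite $L_\theta$, but these constants are not uniformly bounded. We make no lower-bound claim for the smaller class with $L_\theta$ fixed. Our upper bounds do not need $L_\theta$.

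## 4 SIMULATION EFFORT AND AN EXAMPLE

Theorem 1 determines, up to logarithmic factors, the effort a current-estimate procedure needs to reach the accuracy that the data permit.

**Corollary 1** Suppose the hypothesis of Theorem 1(i) holds, and let $\lambda\ge1$. If $\mathcal R_{\rm cur}\le\lambda\delta$, then

$$
MK\ge\frac c\lambda\Big(\frac{\nu^2}{\mu\delta}+\frac{\sqrt\kappa\,K^{1/4}}{\Lambda^7}\Big).
$$

Conversely, $MK\ge6\ell\big(\nu^2/(\mu\delta)+\sqrt\kappa K^{1/4}\big)$ implies $\mathcal R_{\rm cur}\le C\delta$. The smaller budget $MK\ge6\ell\big(\nu^2/(\mu\delta)+\sqrt\kappa\big)$ implies $\mathcal R_{\rm any}\le C\delta$.

*Proof.* Substitute $\varepsilon_{\rm drift}=\delta\kappa\sqrt K/(MK)^2$ into Theorem 1. ∎

The term $\nu^2/(\mu\delta)$ is of order $\sqrt{N_K}$, the effort proposed by Song and Shanbhag (2019). The factor $K^{1/4}$ is the cost of refreshing the estimate $K$ times.

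For example, let $M=1$, $\nu=0$ and $\Delta=2\kappa\delta$. With a frozen estimate, $O(\sqrt\kappa\log\kappa)$ epochs suffice. Every procedure that takes one gradient at each new estimate needs $\kappa^{2/3}$ epochs up to logarithmic factors, and (2) attains this order.

Without strong convexity, the separation appears in the convergence rate itself, with all problem constants fixed.

**Corollary 2** Let $n_k=k^3$, $M=1$, $\nu=0$ and $\sigma=C_\theta=L=\Delta=1$. Replace strong convexity in Assumption 1 by convexity, and require $X$ to lie in the unit ball. For all sufficiently large $K$,

$$
cK^{-7/4}\Lambda^{-12}\le\mathcal R_{\rm cur}\le CK^{-7/4}\Lambda,\qquad cK^{-2}\le\mathcal R_{\rm any}\le CK^{-2}\Lambda^2 .
$$

*Proof.* Here $\delta=2/(K(K+1))$ and $\ell\le C\Lambda$. Take $\mu=K^{-7/4}$. Then (6) gives $cK^{-7/4}\Lambda^{-12}\le\Gamma\le\mu/2$. For large $K$, Lemma 4 applies with $R\le1$ and $2\Gamma\le1$, which proves the first lower bound. The first two-point example in the proof of Theorem 1, with $\mu=1/2$, proves the second.

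For the upper bounds, add $\frac\mu2\|x\|^2$ to $f$, where $\mu\le1$. The new problem is $2$-smooth and has initial gap at most one. The original gap exceeds the new gap by at most $\mu/2$. Apply Theorem 1(ii) with $\mu=K^{-7/4}$ for $\mathcal R_{\rm cur}$ and with $\mu=72\ell^2/K^2$ for $\mathcal R_{\rm any}$. The budget condition holds in both cases for large $K$. ∎

## 5 CONCLUSIONS

We studied objectives whose values are Lipschitz in a normally estimated parameter, under a cap on calls per epoch. In this setting, simulating at the newest estimate has the same worst-case effect, up to logarithms, as adding gradient variance $L\delta/(M\sqrt K)$. Step sizes, momentum and memory cannot remove this effect, whereas holding the estimate fixed does.

Three questions remain open. We have not determined the correct logarithmic factors. The lower bound uses a decision dimension that grows with the budget, and fixed dimensions may behave differently. Extending it to other input families requires a version of Lemma 3 for their estimators.
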